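# CAUSAL FACTORIZATION AND NONELEMENTARY LATENCY IN SWITCHED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latency and causal factorization are studied for strictly causal discrete-time switched linear systems whose switching signal is arbitrary and known. For a fixed number $s\ge2$ of modes and a field of characteristic zero, the largest latency of an injective system of dimension $n$ is a tower of exponentials of height $(\frac12+o(1))n$. One input and two outputs suffice to reach this height, whereas injective square systems have latency below $2^n$. For rational coefficients, injectivity, causal factorization over an injective system, and pathwise observability are decidable but TOWER-complete. Nevertheless, around an injective system, every finite-dimensional bicausal precompensator scheduled on finitely many recent modes can be realized as scheduled output feedback, up to a remainder of dimension at most $n$.

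## 1. Introduction.

An output feedback compensator can respond to an input only after that input has affected the output. For time-invariant linear systems the resulting limitation is well understood. An injective system of dimension $n$ can be inverted with delay at most $n$ (Sain and Massey [1969]). Hammer and Heymann [1981] described this delay by the *latency kernel* and the *latency indices*. They showed that one system factors causally over another exactly when their latency kernels are nested. They also showed that a bicausal precompensator for an injective system can be implemented as feedback, apart from a remainder whose dimension is at most the sum of the latency indices. That sum is at most $n$, so these questions reduce to linear algebra over a short time interval.

Less is known when the coefficients switch among finitely many modes. Rank conditions for inversion with a prescribed delay were given by Sundaram and Hadjicostis [2006] and by Millérioux and Daafouz [2009]. They must hold along all mode sequences of the corresponding length, and they become a test for invertibility only when the delay is bounded in advance. For the related property of pathwise observability, Babaali and Egerstedt [2003] obtained a computable but very rapidly growing bound, and hence decidability. We know of no earlier determination of the worst-case delay, or of the complexity of either problem.

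The present paper determines the growth of the worst-case delay and the complexity of both problems. Time is discrete, and the switching signal is unrestricted and known to the compensators. Over any field, an injective system with $n$ states and $s\ge2$ modes has latency at most a tower of exponentials of height $n/2+\log^*s+3$. In characteristic zero, height $n/2-o(n)$ is attained with two modes, one input and two outputs. Thus, asymptotically, each pair of state variables can exponentiate the latency. The extra output is essential, since injective square systems have latency below $2^n$.

For rational coefficients, we deduce that injectivity, causal factorization over an injective system, and pathwise observability are complete for the complexity class TOWER. No tower of fixed height bounds the time needed to decide any of them. On the other hand, the remainder of a precompensator still needs at most $n$ states, provided that compensators may be scheduled on finitely many recent modes. The duration of latency and the amount of latent information, which the latency indices measure together in the time-invariant theory, can therefore differ enormously under switching.

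Several ideas used below have earlier sources. Pigeonhole arguments on successive length scales appear in Babaali and Egerstedt [2003], and in the nonelementary termination bounds of Bouyer et al. [2012] for channel machines. Nested counters go back to Stockmeyer [1974]. The encoding of Post's correspondence problem by affine assignments and equality tests is that of Müller-Olm and Seidl [2004], and our undecidability statement for noninjective systems adapts their result. For polynomial automata, descending chain arguments give bounds of Ackermann type (Benedikt et al. [2017]). The main work here is to prove that each exponential costs two dimensions, and that two dimensions suffice.

The setting is fixed in §2, and the factorization criterion is derived in §3. Upper bounds on latency are proved in §4. Section 5 contains the matching construction and the main result, Theorem 5.7. Decision problems are treated in §6, and feedback realization in §7.

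## 2. Switched maps, causality and latency.

We use the signal spaces of Hammer and Heymann [1981]. Let $K$ be a field and $S$ a $K$-linear space. Then $\Lambda S$ is the space of sequences $(s_t)_{t\in\mathbb Z}$ in $S$ that vanish for all sufficiently negative $t$. The *order* $\operatorname{ord}$ of a sequence is the first time at which it is nonzero, with $\operatorname{ord}0=\infty$. The sequences of nonnegative order form the subspace $\Omega^-S$, and $\pi^-:\Lambda S\to\Lambda S/\Omega^-S$ is the projection.

Let $\Sigma$ be a set of $s$ *modes*, and let $U=K^m$, $X=K^n$, $Y=K^p$, with $m\ge1$. Given matrices $A_\alpha,B_\alpha,C_\alpha$ for $\alpha\in\Sigma$ and a switching signal $\sigma\in\Sigma^{\mathbb Z}$, consider

$$x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t,\qquad y_t=C_{\sigma_t}x_t. \tag{2.1}$$

The state is zero until the input begins. This defines maps $\bar f_\sigma:\Lambda U\to\Lambda Y$. We call the family $\bar f$ a *switched i/o map of dimension* $n$.

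**Definition 2.2.** The map $\bar f$ is *injective* if every $\bar f_\sigma$ is injective. Its *latency* is

$$\nu(\bar f):=\sup\{\operatorname{ord}\bar f_\sigma u-\operatorname{ord}u-1\mid \sigma\in\Sigma^{\mathbb Z},\ 0\ne u\in\Lambda U\}.$$

Shifting both $\sigma$ and $u$ shifts the output. Hence $\nu(\bar f)\ge N$ exactly when, for some $\sigma$, an input of order zero gives $y_t=0$ for all $t\le N$. The least uniform delay with which the input can be recovered is $\nu(\bar f)+1$. For an injective map with one mode, $\nu(\bar f)$ is the largest latency index.

**Definition 2.3.** A *scheduled map* is given by finite-dimensional equations

$$\xi_{t+1}=F_t\xi_t+G_tu_t,\qquad w_t=H_t\xi_t+L_tu_t,$$

whose coefficients are fixed functions of $(\dots,\sigma_{t-1},\sigma_t)$. It is *finitely scheduled* if they depend only on a bounded number of the most recent modes. It is *strictly causal* if $L_t=0$, *bicausal* if $L_t$ is always invertible, and *static* if its dimension is zero.

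Sums and composites of finitely scheduled maps are finitely scheduled. So is the inverse of a finitely scheduled bicausal map, and inversion preserves dimension.

For a word $w=\sigma_0\cdots\sigma_{N-1}$, let $V(w)$ be the space of states $x_0$ from which some input gives $y_0=\cdots=y_{N-1}=0$. Let $Z(w)$ be the space of states $x_N$ that can be reached from $x_0=0$ with these outputs zero. For the empty word, $V=X$ and $Z=0$. In general,

$$\begin{aligned}V(\alpha w)&=\ker C_\alpha\cap A_\alpha^{-1}\big(V(w)+\operatorname{Im}B_\alpha\big),\\ Z(w\alpha)&=A_\alpha\big(Z(w)\cap\ker C_\alpha\big)+\operatorname{Im}B_\alpha,\end{aligned} \tag{2.4}$$

where $A_\alpha^{-1}$ denotes inverse image.

**Lemma 2.5.** *Let $\bar f$ be injective. If $y_\tau=0$ for $\tau<t$ and $x_t=0$, then $u_\tau=0$ for $\tau<t$.*

*Proof.* Replace $u_\tau$ by zero for $\tau\ge t$. The resulting input has zero output. □

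Finally, put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. We write $\log^*x$ for the least $j$ with $\operatorname{tow}(j)\ge x$.

## 3. Causal factorization under switching.

The kernel criterion of Hammer and Heymann [1981, Theorem 5.2] remains valid under switching. We obtain it from the usual construction of an observer on conditioned invariant subspaces (see Basile and Marro [1992]).

**Theorem 3.1.** *Let $\bar f$ be a switched i/o map and $\bar h$ a strictly causal scheduled map with the same input space. There is a scheduled map $\bar g$ with $\bar h_\sigma=\bar g_\sigma\bar f_\sigma$ for all $\sigma$ if and only if*

$$\ker\pi^-\bar f_\sigma\subset\ker\pi^-\bar h_\sigma\quad\text{for all }\sigma. \tag{3.2}$$

*If, in addition, $\nu(\bar f)<\infty$ and $\bar h$ is finitely scheduled, then $\bar g$ can be chosen finitely scheduled.*

*Proof.* Necessity follows from the causality of $\bar g_\sigma$. For sufficiency, write the two systems together as

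$$\xi_{t+1}=F_t\xi_t+G_tu_t,\qquad y_t=C_t\xi_t,\qquad w_t=H_t\xi_t.$$

Let $Z_t$ be the space of states $\xi_t$ produced by inputs with $y_\tau=0$ for $\tau<t$. It depends only on modes before time $t$, and

$$Z_{t+1}=F_t(Z_t\cap\ker C_t)+\operatorname{Im}G_t.$$

By shifting time, (3.2) is equivalent to

$$H_t(Z_t\cap\ker C_t)=0\quad\text{for all }\sigma,t. \tag{3.3}$$

Choose, as a function of $(Z_t,C_t)$, a linear map $M_t:Y\to Z_t$ such that $C_tM_t$ is the identity on $C_tZ_t$. Define $\bar g$ by

$$\tilde\xi_t=\hat\xi_t+M_t(y_t-C_t\hat\xi_t),\qquad \hat w_t=H_t\tilde\xi_t,\qquad \hat\xi_{t+1}=F_t\tilde\xi_t.$$

If $\xi_t-\hat\xi_t\in Z_t$, then $\xi_t-\tilde\xi_t\in Z_t\cap\ker C_t$. It follows that $\hat w_t=w_t$ and $\xi_{t+1}-\hat\xi_{t+1}\in Z_{t+1}$. The error is initially zero, so $\bar h=\bar g\bar f$.

If $\nu=\nu(\bar f)$ is finite, the inputs defining $Z_t$ vanish before time $t-\nu-1$. Thus $Z_t$ is obtained from zero by $\nu+1$ steps of the recursion. This proves the last assertion. □

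The theorem yields a finite test once a bound on the latency is available. We are therefore led to the following.

*Latency problem 3.4.* Determine the growth of $\nu(n,s)$, the supremum of the latencies of injective switched i/o maps of dimension $n$ with $s$ modes.

Unused states and duplicate modes can be added, so $\nu(n,s)$ is nondecreasing in both arguments. We assume henceforth that $s\ge2$.

## 4. Loops and upper bounds on latency.

The field is arbitrary in this section. Fix a word $w=\sigma_0\cdots\sigma_{N-1}$, and write $V(i,k):=V(\sigma_i\cdots\sigma_{k-1})$.

**Definition 4.1.** The word $w$ *has a loop* if $V(i,k)=V(j,k)$ for some $0\le i<j\le k\le N$.

**Lemma 4.2.** *If $w$ has a loop, there is an infinite mode sequence under which the output can be held at zero forever from every state in $V(w)$.*

*Proof.* The first $i$ modes allow a state in $V(w)$ to be driven into $V(i,k)$ with zero output. The modes $\sigma_i\cdots\sigma_{j-1}$ allow any state in $V(i,k)$ to be driven, with zero output, into $V(j,k)=V(i,k)$. Repeat the latter word forever. □

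Define

$$N_0=1,\qquad N_{j+1}=s^{2N_j+4},\qquad N(n,s):=N_{\lfloor n/2\rfloor+1}. \tag{4.3}$$

**Theorem 4.4.** *Every word of length at least $N(n,s)$ has a loop.*

*Proof.* For $i\le k<N$, put

$$\delta(i,k):=\dim V(i,k)-\dim V(i,k+1).$$

The codimension of one subspace in another cannot increase when we add a fixed subspace to both, take inverse images, or intersect both with a fixed subspace. Hence (2.4) gives $\delta(i,k)\le\delta(i+1,k)$ for $i<k$.

For each $k$ and each $1\le c\le\delta(k,k)$, the set $\{i\le k\mid\delta(i,k)\ge c\}$ is therefore an interval of integers ending at $k$. Call it a *bar*. Bars with different labels $(k,c)$ count as distinct. Exactly $\delta(i,k)$ bars contain $i$ and end at $k$. Since $\sum_k\delta(i,k)\le n$, no point lies in more than $n$ bars.

The *depth* of an interval $J\subset[0,N)$ is the largest number of bars that end in $J$ and contain a common point of $J$. We shall use the following observation.

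(∗) If $c$ distinct bars contain a subinterval $J'\subset J$ and end in $J$ to the right of $J'$, then the depth of $J$ is at least the depth of $J'$ plus $c$.

Assume that $w$ has no loop and that every interval of length $T$ has depth at least $d$. Put $Q=s^{T+2}$. We claim that every interval of length $Q^2$ has depth at least $d+2$.

Let $J$ be an interval whose last point is $q-1$. Call $i\in J$ *busy in $J$* if some bar contains $i$ and ends in $J$ at a time $k\ge i+T+1$. Such a bar is a *witness* for $i$. If $i$ is not busy, then

$$V(i,q)=V\big(i,\min\{q,i+T+1\}\big),$$

so $V(i,q)$ is determined by a word of length at most $T+1$. There are fewer than $Q$ such words. The spaces $V(i,q)$, $i\in J$, are distinct because $w$ has no loop. Consequently, fewer than $Q$ points of $J$ are not busy.

In particular, an interval of length $Q$ has a busy point $i$. Applying (∗) to $[i,i+T)$ and a witness for $i$ shows that every interval of length $Q$ has depth at least $d+1$.

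Now let $J$ have length $Q^2$, and divide it into $Q$ intervals of length $Q$. One of them, $J'$, consists entirely of points busy in $J$. Choose a witness for each of these points. If all the witnesses are the same bar, then (∗), applied to $J'$, gives depth at least $(d+1)+1$. Otherwise two consecutive points $i,i+1$ have distinct witnesses. Both contain $[i+1,i+T+1)$ and end to its right, so (∗) again gives depth at least $d+2$. This proves the claim.

By induction, every interval of length $N_j$ has depth at least $2j$. Depth cannot exceed $n$, and therefore $N<N(n,s)$. □

**Corollary 4.5.** *A switched i/o map of dimension $n$ with $s$ modes is injective if and only if its latency is less than $N(n,s)$. Moreover,*

$$\log^*\nu(n,s)\le n/2+\log^*s+3.$$

*Proof.* Finite latency implies injectivity. Conversely, suppose an input of order zero gives $y_0=\cdots=y_N=0$, where $N=N(n,s)$. Then $x_1\in V(\sigma_1\cdots\sigma_N)$. By Theorem 4.4 and Lemma 4.2, the modes and inputs after time zero can be changed so that the output vanishes forever. Since $u_0\ne0$, the map is not injective.

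For the estimate, put $R_j=12N_j\log_2s$. Then $R_j\ge12$ and

$$R_{j+1}\le R_j2^{R_j/2}\le2^{R_j}.$$

Also $R_0\le2^{2^s}$. Hence $\log^*N_j\le j+\log^*s+2$. □

For square maps there is a much smaller bound, independent of the number of modes.

**Theorem 4.6.** *If $\bar f$ is injective and $p=m$, then $\nu(\bar f)\le2^n-2$.*

*Proof.* Let $k(w)=\dim Z(w)$. By Lemma 2.5, this is the dimension of the space of input strings that give zero output along $w$ from the zero state. Thus

$$k(w\alpha)=k(w)+m-\operatorname{rank}\big(C_\alpha|_{Z(w)}\big)\ge k(w). \tag{4.7}$$

Also $k(\alpha w)\ge k(w)$, with equality exactly when all such strings for $\alpha w$ begin with zero. Hence $\nu(\bar f)<N$ if and only if this equality holds for every $\alpha$ and every $w$ of length $N$.

Let $k^*=k(w^*)\le n$ be the maximum of $k$. The latency is finite, so every sufficiently long word $w$ satisfies $k(w)=k(w^*w)=k^*$. It suffices to show that length $2^n-1$ is enough.

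Suppose $k=k(w)<k^*$, and let $\omega\in\bigwedge^kX$ be the exterior product of a basis of $Z(w)$. Define a linear operator $M_\alpha$ on $\bigwedge^kX$ as follows: contract with the $m$ rows of $C_\alpha$, apply $\bigwedge^{k-m}A_\alpha$, and take the exterior product with the $m$ columns of $B_\alpha$. For $k<m$, put $M_\alpha=0$.

If $C_\alpha|_{Z(w)}$ has rank less than $m$, the contraction of $\omega$ is zero. Otherwise it represents $Z(w)\cap\ker C_\alpha$, and (2.4) and (4.7) show that $M_\alpha\omega$ is nonzero and represents $Z(w\alpha)$. The product of these operators along a word $w'$ therefore annihilates $\omega$ exactly when $k(ww')>k$.

Let $E_j$ be the span of the images of $\omega$ under products of length at least $j$. These spaces decrease, are eventually zero, and satisfy $E_{j+1}=\sum_\alpha M_\alpha E_j$. They must therefore decrease strictly until they vanish. Thus any $\binom nk$ further modes increase $k(w)$. The maximum is reached within $\sum_{k<n}\binom nk=2^n-1$ steps. □

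## 5. Maximal latency: an explicit construction.

In this section $K$ has characteristic zero. A switching signal can be regarded as a list of instructions, each of which transforms the state and tests whether certain linear forms vanish. We need very long lists that pass all their tests, while no infinite list does so. The difficulty is that no test for inequality is available.

For a word $w=\beta_1\cdots\beta_k$ in the digits $1,2$, let $\tilde w$ be its reversal, and put

$$[c;w]:=2^kc+\sum_{i=1}^k\beta_i2^{k-i}.$$

**Lemma 5.1.** *For $c\in\{0,\frac13,\frac15\}$, the number $[c;w]$ determines $c$ and $w$. The numbers $[0;w]$ with $|w|\le k$ are exactly the integers $0,\dots,2^{k+1}-2$.*

*Proof.* The reduced denominator determines $c$. The word is empty exactly when the number is less than one. Otherwise the parity of the numerator determines the last digit, which can then be removed. For the second assertion, there are $2^{k+1}-1$ words, and their values are distinct integers in the stated range. □

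A *counter* has coordinates $(\varepsilon,a,b)$, of which $\varepsilon$ never changes. Its nine operations are listed below for $\varepsilon=1$, with $\beta\in\{1,2\}$. For general $\varepsilon$, each constant term is multiplied by $\varepsilon$. Every operation then consists of linear tests followed by an invertible linear map of $K^3$.

| Operation | Test | New value of $(a,b)$ |
|---|---|---|
| wait | none | $(a,b)$ |
| move $\beta$ | none | $((a-\beta)/2,\ 2b+\beta)$ |
| write $\beta$ | $a=\frac15$ | $(a,\ 2b+\beta)$ |
| open | $a=\frac15$ | $(b,\ a+\frac2{15})$ |
| turn | $a=0$ | $(b,a)$ |
| decrement | $a=\frac13$ | $(b-1,\ a)$ |
| carry | $a=\frac13,\ b=0$ | $(a-\frac2{15},\ b)$ |

The last four operations are called *major*. Operations of a given kind occur *with bounded gaps* in an infinite sequence if, for some $T$, any $T$ consecutive terms include one of them.

**Lemma 5.2.** *Let $\varepsilon=1$.*

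(i) *Suppose an infinite sequence passes all tests from $(\frac15,0)$, or from $(M,\frac13)$ with $M\in\mathbb Z$. If major operations occur with bounded gaps, then so do carries.*

(ii) *For every $T\ge1$ there is an infinite sequence, numbered from $1$, that passes all tests from $(\frac15,0)$, has major operations exactly at the multiples of $T$, and has carries exactly at the multiples of $(2^{T+1}-1)T$.*

*Proof.* (i) Let $T$ bound the gaps. Suppose that waits and moves, the latter with digit word $w$, lead from $(a,b)$ to a successful test of the first coordinate against $c$. Then $a=[c;\tilde w]$, and the state at the test is $(c,[b;w])$. We apply Lemma 5.1 to this relation repeatedly.

From $a=\frac15$, the next test must have $c=\frac15$, and no move can precede it. Thus, from $(\frac15,0)$, only waits and at most $T-1$ writes precede the next major operation. That operation is an open, and it produces $(M,\frac13)$ with $0\le M\le2^T-2$.

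From $(M,\frac13)$ with $M\in\mathbb Z$, the next test must have $c=0$ and $M=[0;\tilde w]$. In particular, $M\ge0$. The operation is a turn, and it produces $([\frac13;w],0)$. The following test must have $c=\frac13$ and must be reached by moves with digit word $\tilde w$. The state is then $(\frac13,M)$. The operation is either a decrement, producing $(M-1,\frac13)$, or a carry, which requires $M=0$ and produces $(\frac15,0)$.

Since $M$ cannot become negative, a carry must occur. Each subsequent cycle contains $2M+3\le2^{T+1}-1$ major operations, where $M$ is the value opened. Hence carries have bounded gaps.

(ii) In each cycle write $T-1$ digits $2$, so that $M=2^T-2$, and follow the cycle just described. Each transfer requires at most $T-1$ moves. Fill unused positions with waits. □

Now take $\kappa\ge1$ counters. A *round* applies one operation to each, subject to two rules. The operation on counter $1$ is major. The operation on counter $j+1$ is major exactly when counter $j$ carries. A round is *admissible* if counter $\kappa$ does not carry.

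**Lemma 5.3.** *Start every counter at $(1,\frac15,0)$. Some sequence of $\operatorname{tow}(\kappa)$ admissible rounds passes all tests, but no infinite sequence of admissible rounds does.*

*Proof.* In an infinite passing sequence, Lemma 5.2(i) shows successively that counters $1,\dots,\kappa$ carry with bounded gaps. This contradicts admissibility.

For the first assertion, apply Lemma 5.2(ii) to counter $j$ with $T=T_j$, where

$$T_1=1,\qquad T_{j+1}=(2^{T_j+1}-1)T_j. \tag{5.4}$$

The first $T_{\kappa+1}-1$ rounds are admissible. Since $T_{j+1}-1\ge2^{T_j}$, their number is at least $\operatorname{tow}(\kappa)$. □

It remains to implement the rounds with two modes and few additional states.

**Definition 5.5.** A *program* consists of a vector $x^0\in K^d$, linear maps $\rho:K^d\to K^d$ and $\eta:K^d\to K^k$, and finitely many *instructions* $(P_i,Q_i)$, where $P_i:K^k\to K^d$ and $Q_i:K^k\to K^k$ are linear. Instruction $i$ tests $Q_i\eta x=0$ and replaces $x$ by $\rho x+P_i\eta x$. We write $\varepsilon$ for the first coordinate on $K^k$. We require that $\varepsilon(\eta x^0)=1$ and that every instruction preserve $\varepsilon(\eta x)$. A *run* is a sequence of instructions that passes all tests from $x^0$.

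**Lemma 5.6.** *For every program with $I\ge1$ instructions there is a switched i/o map with two modes, one input, two outputs, and dimension $d+2k(k+I)+2$, with the following properties. It is injective if and only if the program has no infinite run. Its latency is at least the length of every run.*

*Proof.* Number the instructions $k+1,\dots,e$, where $e=k+I$. The state consists of $x\in K^d$, two scalars $z_0,z_1$, and $e$ slots $v_i=(v_i',v_i'')\in K^k\oplus K^k$. A superscript $+$ denotes the next value, and $y',y''$ are the outputs.

In mode $0$, put

$$x^+=x,\qquad v_1^+=0,\qquad v_{i+1}^+=v_i\ \ (i<e),\qquad z_0^+=u,\qquad z_1^+=0,$$

$$y'=\sum_{i\le k}(v_i'')_i+\varepsilon(v_e'),\qquad y''=z_0+z_1.$$

In mode $1$, put

$$x^+=\rho x+\sum_{i>k}P_iv_i'+z_1x^0,\qquad v_1^+=\Big(\eta x^+,\ \sum_{i>k}Q_iv_i'\Big),\qquad v_i^+=0\ \ (i>1),$$

$$z_0^+=0,\qquad z_1^+=u,\qquad y'=\sum_{i\le k}\varepsilon(v_i'),\qquad y''=z_0.$$

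Consider an input of order zero, normalized so that $u_0=1$, and follow it for as long as the output vanishes. The equation $y_1''=0$ forces $\sigma_0=\sigma_1=1$. At time $2$ we then have $x=x^0$ and $v_1=(\eta x^0,0)$, and the other slots are zero.

Suppose, inductively, that mode $1$ has just occurred and that $v_1'=\eta x$ has first coordinate one. Each subsequent mode $0$ advances the contents of this slot. If mode $1$ returns after fewer than $k$ zeros, then $y'=1$. If $e$ zeros occur in succession, then $y'=1$ at the last of them. The signal must therefore continue with $0^{i-1}1$ for some $k<i\le e$.

The first $k$ zeros display the $k$ coordinates of $v_1''$, which are the test results of the preceding instruction, if any. At the concluding $1$ we have $z_1=0$, because the previous mode was $0$. Thus instruction $i$ is applied to $x$ and its test results are stored, whatever the later inputs may be. This restores the inductive hypothesis.

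A nonzero input with zero output consequently yields an infinite run. Conversely, given a run, use the unit impulse at time zero and the signal $11$ followed by the words $0^{i-1}1$ of its instructions. The output vanishes throughout. Both assertions follow. □

We can now prove the main result.

**Theorem 5.7.** *Let $K$ have characteristic zero. For $n,s\ge2$,*

$$\frac n2-O\Big(\frac n{\log n}\Big)\le\log^*\nu(n,s)\le\frac n2+\log^*s+3,$$

*with an absolute implied constant. The lower bound holds already for maps with rational coefficients, two modes, one input and two outputs.*

*Proof.* The upper bound is Corollary 4.5. For the lower bound, divide $\kappa=qr$ counters into $r$ consecutive blocks of $q$, and let them share one coordinate $\varepsilon$. Give each block a marker coordinate, and add one flag coordinate $\gamma$. The total dimension is $d=(2q+1)r+2$.

In $x^0$, let $\varepsilon=\gamma=1$, let every counter have value $(\frac15,0)$, and let the marker be one in the last block and zero elsewhere. Let $\rho$ rotate the blocks cyclically, bringing the second into first position. Let $\eta$ read $\varepsilon$, $\gamma$, and the block in first position. Thus $k=2q+3$.

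An instruction specifies bits $\gamma_0,\mu_0$ and operations $o_1,\dots,o_q$ satisfying three conditions:

- $o_1$ is major exactly when $\gamma_0=1$;
- $o_{j+1}$ is major exactly when $o_j$ is a carry;
- if $\mu_0=1$, then $o_q$ is not a carry.

The instruction tests that $\gamma=\gamma_0\varepsilon$ and that the current marker equals $\mu_0\varepsilon$. It performs the operations, with their tests, on the current block. It sets $\gamma$ equal to $\varepsilon$ if $\mu_0=1$ or $o_q$ is a carry, and to zero otherwise. Finally it applies $\rho$.

There are at most $4\cdot9^q$ instructions. Each has at most $2q+2$ tests and has the form required in Definition 5.5. Successive groups of $r$ instructions in a run are precisely admissible rounds that pass their tests. By Lemmas 5.3 and 5.6, we obtain an injective map of dimension $(2q+1)r+O(q9^q)$ and latency at least $\operatorname{tow}(qr)$.

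For large $n$, take $q=\lfloor\frac12\log_9n\rfloor$, and take $r$ as large as dimension $n$ permits. Then $qr=n/2-O(n/\log n)$. □

**Remark 5.8.** Multiplying all $A_\alpha$ by $\lambda\ne0$ multiplies the coefficient from $u_\tau$ to $y_t$ by $\lambda^{t-\tau-1}$. This changes neither injectivity nor latency. Over the reals, the examples can therefore be made exponentially stable under arbitrary switching.

Some restriction on the field is necessary in Theorem 5.7. Over a finite field, a repeated state on a zero-output trajectory allows that trajectory to be continued forever, so $\nu(n,s)<|K|^n$.

## 6. Decision problems.

All coefficients in this section are rational. The class TOWER consists of the problems decidable in time $\operatorname{tow}(\varphi(\ell))$, where $\ell$ is the input length and $\varphi$ is an elementary function. Completeness refers to elementary many-one reductions. The class is closed under complementation, and its complete problems have no elementary algorithm (Schmitz [2016]).

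We use the modified Post correspondence problem. Given pairs $(v_j,w_j)$ of words in the digits $1,2$, it asks for a *match*

$$v_0v_{j_1}\cdots v_{j_r}=w_0w_{j_1}\cdots w_{j_r}.$$

The *size* of a match is $r$ plus the length of the common word. The standard construction (Hopcroft and Ullman [1979, §8.5]) associates with a one-tape Turing machine and an input an instance that has a match exactly when the machine accepts. The match lists the successive configurations. For a fixed machine, its size is therefore polynomial in the input length and the running time.

Thus the existence of a match is undecidable. Moreover, given an instance and a number $\kappa$ in unary, it is TOWER-hard to distinguish between

$$\text{a match of size less than }\operatorname{tow}(\kappa)\qquad\text{and}\qquad\text{no match at all}. \tag{6.1}$$

**Theorem 6.2.** *The following statements hold in general, and also when $\bar f$ is restricted to have two modes, one input and two outputs.*

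(i) *Deciding whether a switched i/o map $\bar f$ is injective is TOWER-complete.*

(ii) *Deciding whether a switched i/o map $\bar h$ factors causally over an injective $\bar f$, in the sense of Theorem 3.1, is TOWER-complete.*

(iii) *Without the assumption of injectivity, the problem in* (ii) *is undecidable.*

*Proof.* By Corollary 4.5, injectivity can be tested by linear algebra on all words of length $N(n,s)+1$. For injective $\bar f$, the same words suffice to test (3.3). Both problems are therefore in TOWER.

For hardness, take the program of Theorem 5.7 with $q=1$ and $r=\kappa$. Add two coordinates $\theta,\theta'$, read by $\eta$, with initial values $[0;v_0]$ and $[0;w_0]$. Allow each instruction to be accompanied by an operation

$$\text{append }j:\qquad(\theta,\theta')\mapsto([\theta;v_j],[\theta';w_j]),$$

with constant terms multiplied by $\varepsilon$. By Lemma 5.1, $\theta=\theta'$ holds exactly when the pairs appended so far form a match.

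(i) Add one more instruction, which tests $\theta=\theta'$ and then applies $\rho$. If there is no match, this instruction cannot occur in a run, so there is no infinite run. If there is a match as in (6.1), a run can append its pairs and then repeat the new instruction forever. Apply Lemma 5.6.

(ii) Instead of adding that instruction, give each existing instruction a *comparing* variant whose first test is $\theta=\theta'$. There is no infinite run, so the map $\bar f$ of Lemma 5.6 is injective.

Let $\bar h$ have the same state equations and one additional scalar state $z_2$, which is its output. In mode $0$ put $z_2^+=0$. In mode $1$ put $z_2^+=\sum\varepsilon(v_i')$, with the sum taken over the comparing instructions.

Suppose the output of $\bar f$ vanishes through time $t$, while that of $\bar h$ is nonzero at $t$. By the proof of Lemma 5.6, a comparing instruction was executed at time $t-1$, the mode at time $t$ is $0$, and the first test succeeded. Hence there is a match. Conversely, a match as in (6.1) gives a run ending with a comparing instruction, and hence a violation of (3.2).

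(iii) Use the construction of (ii) without the counters, markers and flag, so that appending and comparing are unrestricted. Then (3.2) fails exactly when there is a match. □

Now consider (2.1) with $B_\alpha=0$ and an unknown initial state. Following Babaali and Egerstedt [2003], the system is *pathwise observable* if, for some $N$, we have $V(w)=0$ for all words of length $N$. The least such $N$ is its *index*.

**Theorem 6.3.** *Pathwise observability is TOWER-complete, with the number of modes part of the input. The index of a pathwise observable system is at most $N(n,s)$. For every $\kappa\ge1$ there is a pathwise observable system of dimension $12^\kappa$, with at most $36^\kappa$ modes, whose index exceeds $\operatorname{tow}(\kappa)$.*

*Proof.* By Theorem 4.4 and Lemma 4.2, pathwise observability fails exactly when some nonzero state gives zero output along an infinite word. Otherwise the index is at most $N(n,s)$. This also gives membership in TOWER.

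The lower bounds require control of every initial state, including those with $\varepsilon=0$. Suppose several systems have the same modes and invertible transition matrices $A_\alpha^j$. Form their *tensor product*, with transition matrices $\bigotimes_jA_\alpha^j$ and with all the maps $I\otimes\cdots\otimes C_\alpha^j\otimes\cdots\otimes I$ as outputs. Let $V^j$ be the unobservable subspace of factor $j$ along a given finite or infinite word. By invertibility, the outputs belonging to factor $j$ vanish exactly on $X^1\otimes\cdots\otimes V^j\otimes\cdots$. The unobservable subspace of the product is therefore $\bigotimes_jV^j$. It is nonzero exactly when every $V^j$ is nonzero.

Take $\kappa$ counters, each with its own $\varepsilon$. Take also a finite automaton, with $4^\kappa$ states, that records the last major operation of each counter. Its transitions are labelled by admissible rounds that respect the following succession of major operations: open and decrement are followed by turn; turn is followed by decrement or carry; carry is followed by open.

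The transitions are our modes, and each acts on the counters through its label. One further factor has a coordinate for each automaton state. A transition from $c$ to $c'$ tests that all coordinates other than $c$ vanish, and interchanges coordinates $c$ and $c'$. This factor has a nonzero unobservable state exactly when the modes form a path in the automaton. The tensor product has the stated dimension and number of modes.

Suppose every factor has a nonzero unobservable state along an infinite word, and suppose counter $j$ receives major operations with bounded gaps. If its $\varepsilon$ were zero, the other operations would merely rescale $a$ and $b$, and two major operations would force both to vanish. We may therefore normalize $\varepsilon=1$.

If a carry occurs, this counter reaches $(\frac15,0)$. If none occurs, the succession rule gives a turn followed by a decrement. After the turn we have $b=0$, so after the decrement the state is $(M,\frac13)$ with $M\in\mathbb Z$. In either case Lemma 5.2(i) shows that carries occur with bounded gaps. By induction on $j$, counter $\kappa$ carries, which is impossible. The product is therefore pathwise observable. The sequence constructed in Lemma 5.3 shows that its index exceeds $\operatorname{tow}(\kappa)$.

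For hardness, add a factor with coordinates $(\varepsilon,\theta,\theta')$. Its operations are wait, append $j$, and the following two, all with invertible transition matrices:

- *erase* $\beta$ replaces $(\theta,\theta')$ by $((\theta-\beta\varepsilon)/2,(\theta'-\beta\varepsilon)/2)$;
- *check* tests $\theta=\theta'=0$ and then appends pair $0$.

Each round now includes an operation on this factor. Counter $\kappa$ is allowed to carry, and a check occurs exactly when it does. One additional bit in the automaton forbids an append after an erase until the next check.

If an infinite word has a nonzero unobservable state, the preceding induction gives infinitely many checks. At a check the new factor has state $(\varepsilon,0,0)$ with $\varepsilon\ne0$. Between two checks, the same erasures reduce both appended values to zero. These values are therefore equal, and there is a match.

Conversely, suppose there is a match as in (6.1). Run the counters forever with the periods (5.4), starting the new factor at $(1,[0;v_0],[0;w_0])$. In each period of length $T_{\kappa+1}$, append the match, erase the common word, and wait for the check. All tests succeed, so the system is not pathwise observable. □

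**Remark 6.4.** Theorem 6.3 excludes an elementary bound on the observability index, but it does not determine the height of the tower. Our lower bound on that height is logarithmic in $n$, while our upper bound is linear. We also do not know whether exponential latency is attained by square maps.

## 7. Feedback realization of precompensators.

Let $\bar f$ be a switched i/o map and $\bar l$ a bicausal scheduled map on $\Lambda U$. As in Hammer and Heymann [1981, §7], we seek a representation

$$\bar l=(I+\bar g\bar f)^{-1}\bar v, \tag{7.1}$$

where $\bar g$ is a scheduled feedback and $\bar v$ is a bicausal scheduled *remainder*. Write $\bar l^{-1}=L+\bar h$, with $L$ static and $\bar h$ strictly causal. Since (7.1) is equivalent to $\bar l^{-1}=\bar v^{-1}+\bar v^{-1}\bar g\bar f$, a static remainder is possible exactly when $\bar h$ factors causally over $\bar f$.

**Corollary 7.2.** *For rational coefficients depending only on the current mode, deciding whether (7.1) has a solution with static remainder is TOWER-complete when $\bar f$ is injective, and undecidable in general.*

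*Proof.* Apply Theorem 6.2. The maps $\bar h$ in its reductions have scalar input and output, so for hardness we may take $\bar l=(I+\bar h)^{-1}$. □

A small remainder is nevertheless always available when $\bar f$ is injective. For a given switching signal, let $\mathcal P_t$ be the span of the inputs that are supported before time $t$, give $y_\tau=0$ for $\tau<t$, and satisfy $C_\alpha x_t=0$ for at least one mode $\alpha$. This space depends only on modes before time $t$. Define the *latent dimension*

$$\mu(\bar f):=\max_{\sigma,t}\dim\mathcal P_t.$$

By Lemma 2.5, the map $u\mapsto x_t$ is injective on $\mathcal P_t$. Hence $\mu(\bar f)\le n$. For a time-invariant map, $\mu(\bar f)$ is the sum of the latency indices, so the following result extends the dimension bound of Hammer and Heymann [1981, Theorem 7.2].

**Theorem 7.3.** *Let $\bar f$ be an injective switched i/o map of dimension $n$ over any field. Every finitely scheduled bicausal $\bar l$ has a representation (7.1) in which $\bar g$ and $\bar v$ are finitely scheduled and $\bar v$ has dimension at most $\mu(\bar f)\le n$.*

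*Proof.* Separating the input at time $t$ from its past gives an inclusion $\mathcal P_{t+1}\subset\mathcal P_t\oplus U$. Choose a linear projection $\Theta_t$ of the latter space onto the former. Define a strictly causal map $\bar r$, with state $\zeta_t\in\mathcal P_t$, by

$$\zeta_{t+1}=\Theta_t(\zeta_t,u_t),\qquad(\bar r_\sigma u)_t=(\bar h_\sigma\zeta_t)_t.$$

In the second equation, $\zeta_t$ is regarded as an input sequence.

By Corollary 4.5, the latency $\nu$ is finite. The elements of $\mathcal P_t$ are supported in the last $\nu+1$ instants before $t$. We can therefore choose the projections, and bases for these spaces, as functions of finitely many recent modes. After padding the state with zeros, $\bar r$ is finitely scheduled and has dimension $\mu(\bar f)$.

Suppose $(\bar f_\sigma u)_\tau=0$ for all $\tau\le t$. For each such $\tau$, the part of $u$ before time $\tau$ belongs to $\mathcal P_\tau$. Since the projections fix their ranges, induction shows that this part equals $\zeta_\tau$. Thus $(\bar r_\sigma u)_\tau=(\bar h_\sigma u)_\tau$ for $\tau\le t$.

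Theorem 3.1 now gives a finitely scheduled $\bar g_0$ with $\bar h-\bar r=\bar g_0\bar f$. Put $\bar v=(L+\bar r)^{-1}$ and $\bar g=\bar v\bar g_0$. Then $\bar v$ has the required dimension, and $\bar l^{-1}=\bar v^{-1}(I+\bar g\bar f)$, which is (7.1). □
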